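# Guided Harmonic Diffusion without a Score: When a Moving Trap in a Weak Landscape Is a Universal Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Guided Harmonic Path-Integral Diffusion (GH–PID), a low-dimensional protocol $\Gamma_t=(\beta_t,\nu_t)$ shapes the paths, and a target-dependent nonlinear score delivers the terminal law. We ask when the protocol can deliver that law by itself. The harmonic guide acts as a force on a Brownian particle in a fixed, bounded, Lipschitz potential $U$. The protocol is open-loop, its duration is free, and its stiffness may have either sign. We call $U$ *universal* if every probability density can be reached to any accuracy in $L^1$. We treat three cases.

- **Case A.** On the line, every nonconstant $U$ is universal, however weak it is relative to the noise. If the force decays like $1/|x|$ or faster, positive stiffness suffices.
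- **Case B.** In dimension $d\ge2$, an almost periodic potential plus finitely many bounded ridge potentials is universal exactly when it does not split over two orthogonal subspaces.
- **Case C.** For a localized monotone step of height of order $\varepsilon$ on the line, reaching a fixed non-Gaussian target to a fixed small accuracy takes time $\exp(\Theta(1/\varepsilon))$. For $d\ge2$, sufficiently weak localized defects are not universal.

The mechanism is an exact renormalization: sweeping a step of height $h$ across the ensemble produces an effective step of height $(e^{2h}-1)/2$.

## 1 Introduction

### 1.1 Diffusion with the guide alone

Chertkov's GH–PID [1], which builds on [2], transports a point mass to a target under the running cost $\frac12|u|^2+\frac{\beta_t}{2}|x-\nu_t|^2$. Its optimal drift has the form
$$u_t^*(x)=-a_t(x-\nu_t)+b_t\big(\hat y(t;x)-\nu_t\big)+r_t .$$
Apart from the predicted terminal state $\hat y$, this is the force of a moving harmonic trap. Such a force is described by $d+1$ numbers at each time, and it can be broadcast to a whole ensemble. The map $\hat y$ is nonlinear and depends on the target, and each particle must evaluate it at its own position. The later extensions [3, 4] also rely on a target-dependent score.

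Without $\hat y$, a trap in empty space produces only Gaussians. The applications proposed in [1], however, include broadcast guidance and navigation in energy landscapes, where the environment has a nonlinearity of its own. We ask whether this fixed nonlinearity can replace the score for all targets at once.

### 1.2 The problem in focus

A *landscape* is a bounded Lipschitz function $U:\mathbb R^d\to\mathbb R$. We consider
$$dx_t=\big[-\nabla U(x_t)-\beta_t(x_t-\nu_t)\big]dt+dW_t,\qquad x_0=0. \tag{1.1}$$
A *protocol* is a duration $T$ and a piecewise-constant map $t\mapsto(\beta_t,\nu_t)\in\mathbb R\times\mathbb R^d$ on $[0,T]$ with finitely many pieces. It is *confining* if $\beta_t>0$ throughout. By Girsanov's theorem, (1.1) has a unique weak solution. Let $p_T$ be the density of $x_T$.

**Definition.** The landscape $U$ is *universal* if, for every probability density $p^{\rm tar}$ and every $\eta>0$, some protocol gives $\|p_T-p^{\rm tar}\|_{L^1}<\eta$. We write $T^*(U,p^{\rm tar},\eta)\in[0,\infty]$ for the infimum of the durations of such protocols.

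This setting differs from [1] in three ways. The guide is a force rather than a cost. The terminal law is matched to arbitrary accuracy rather than exactly. The duration is also free, and it has to be: $p_T$ is within relative entropy $T\|\nabla U\|_\infty^2/2$ of a Gaussian.

### 1.3 Guidance as bilinear control

Universality is approximate controllability of a Fokker–Planck equation by $d+1$ scalar inputs, a question in the spirit of Brockett [5]. Controllability results are known when the control is a space-dependent drift [6, 7], and for steering to eigensolutions with a scalar input [8]. Duca, Pozzoli and Urbani [9] obtain global approximate controllability of a heat equation by the saturation method of Agrachev and Sarychev [10]. They modulate several trigonometric potentials with unbounded amplitudes. In (1.1), the amplitude of the nonlinear term is fixed.

Without noise, it is a familiar principle that affine operations and one suitable nonlinearity are universal. Lloyd and Braunstein [11] formulated it for continuous-variable quantum computation. The closest results to ours are its versions for deterministic flows, due to Cheng, Li, Lin and Shen [12] and to Cai and Duan [13]. There, a weak nonlinearity is made strong by running it for longer.

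In (1.1), a longer run also accumulates more noise. Rescaling space leaves the height of $U$ unchanged, and averaging its translates and dilates cannot increase that height. One might therefore expect a threshold below which $U$ is too weak to be universal. We show that there is none on the line or for the extended landscapes of Case B. To our knowledge, this has not been shown before.

### 1.4 Design principle: a moving step is a higher step

A moving potential drags diffusing particles along with it. This effect is the stochastic Stokes drift of Jansons and Lythe [14]. Seen from far away, the drag of a repeatedly swept step is itself a static step, and a higher one. The new step can be swept in turn, and the heights diverge.

We compute the drag with a change of variables of Zvonkin type [15]. Homogenization over many scales appears for static potentials in Owhadi [16]. Here the landscape may have a single scale, and the protocol creates the others.

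### 1.5 Contributions of this paper

**Theorem A (the line).** *For $d=1$, a landscape is universal if and only if it is not constant. If it is not constant, then:*

1. *for every bounded measurable $u$, the transition kernel of $dx=u_t(x)dt+dW$ on $[0,1]$ is a limit of kernels of protocols, in the sense of Section 2.1;*
2. *if also $|U'(x)|\le C/|x|$, confining protocols suffice for universality.*

For $d\ge2$, call $U$ *separable* if $U(x)=U_1(x_F)+U_2(x_{F^\perp})$ for some subspace $F\ne\{0\},\mathbb R^d$. An *almost periodic* function is a uniform limit of trigonometric polynomials.

**Theorem B (higher dimensions).** *Let $d\ge2$ and*
$$U(x)=U_0(x)+\sum_{j=1}^J\varphi_j(e_j\cdot x),$$
*where $U_0$ is Lipschitz and almost periodic, the $\varphi_j$ are bounded and Lipschitz, and the $e_j$ are unit vectors. Then $U$ is universal if and only if it is not separable.*

For example, $\varepsilon[\cos x_1+\cos(x_1+x_2)]$ is universal in the plane for every $\varepsilon\ne0$, while $\varepsilon[\cos x_1+\cos x_2]$ never is.

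**Theorem C (the price in time).** *There are absolute constants $c,C>0$ with the following properties.*

1. *Suppose $p^{\rm tar}$ is not an isotropic Gaussian and $|\nabla U|\le\varepsilon\mathbf 1_{\{|x|\le1\}}$. If $\varepsilon$ and $\eta$ are small enough, depending only on $p^{\rm tar}$, then $T^*\ge e^{c/\varepsilon}$ for $d=1$, and $T^*=\infty$ for $d\ge2$.*
2. *Let $d=1$ and $-U'=\varepsilon g$, where $0\le g\le\mathbf 1_{[-1,1]}$, $\int g>0$ and $0<\varepsilon\le c$. For every $p^{\rm tar}$ and $\eta>0$,*
$$T^*\le C(p^{\rm tar},\eta)\,\exp\Big(\frac{C}{\varepsilon\int g}\Big),$$
*and confining protocols achieve this bound.*

Section 2 sets up a calculus of effective drifts, and Section 3 proves the amplification result. Section 4 proves the three theorems. The two longer computations are in the appendices.

## 2 Score-Free Guidance: Problem Formulation

### 2.1 Kernels and guidance semigroups

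A *kernel* is a weakly continuous map $x\mapsto K(x,\cdot)$ from $\mathbb R^d$ to probability laws on $\mathbb R^d$. Continuous maps of $\mathbb R^d$ count as kernels. We write $K_n\to K$ if $K_n(x_n,\cdot)\Rightarrow K(x,\cdot)$ whenever $x_n\to x$. This is locally uniform convergence, so it is metrizable and composition is jointly continuous. Products are read from left to right.

Let $S_{m,s}(x)=m+sx$ for $s>0$, and put $S_s=S_{0,s}$. For a bounded measurable drift $b$, let $P^b_t$ be the kernel of $dy=b\,dt+dW$ on $[0,t]$. Let $H_t$ be the density of $\mathcal N(0,tI)$.

A *guidance semigroup* is a closed semigroup of kernels that contains every $S_{m,s}$. The closure $\mathcal G_U$ of the kernels of protocols is one. Indeed, for $s\neq1$, a pulse of duration $\tau\to0$ with
$$\beta=-\tau^{-1}\log s,\qquad \nu=m/(1-s)$$
converges to $S_{m,s}$. Translations follow by letting $s\uparrow1$. Taking $\beta=0$ shows that $\mathcal G_U$ also contains $P_t^{-\nabla U}$.

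The following stability property is standard; see [17, Ch. 11].

**Lemma 1.** *If the drifts $b_n(\tau,x)$ are uniformly bounded and converge weak-∗ to $b$, then $P_t^{b_n}\to P_t^b$.*

*Proof.* For $\varphi\in C_c^\infty$, the function $v_\tau(x)=\mathbb E[\varphi(y_t)\mid y_\tau=x]$ is the unique solution with bounded gradient of
$$v_\tau=H_{t-\tau}*\varphi+\int_\tau^tH_{r-\tau}*(b_r\cdot\nabla v_r)\,dr .$$
Since $\|\nabla H_r\|_1\le Cr^{-1/2}$, the gradients $\nabla v^{(n)}$ are uniformly bounded. The equation then makes them equicontinuous in $(\tau,x)$. Along a subsequence they converge locally uniformly, so we can pass to the limit in the equation. Uniqueness identifies the limit. ∎

### 2.2 Effective drifts

For a guidance semigroup $\mathcal G$, let $\mathcal B$ be the set of bounded measurable time-independent drifts $b$ with $P_t^b\in\mathcal G$ for all $t>0$.

**Lemma 2.** *Let $b\in\mathcal B$.*

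- *(a) $s\,b(m+s\,\cdot)\in\mathcal B$ for all $m$ and all $s>0$.*
- *(b) $\mathcal B$ is convex. It is closed under bounded weak-∗ limits and under averages of uniformly bounded families.*
- *(c) If $u$ is bounded and measurable and $u_\tau\in\mathcal B$ for every $\tau$, then $P^u_t\in\mathcal G$.*
- *(d) $0\in\mathcal B$, and $b+v\in\mathcal B$ for every constant vector $v$.*

*Proof.* (a) By Brownian scaling, the kernel of this drift is $S_{m,s}P^b_{s^2t}S_{m,s}^{-1}$.

(b) Closedness is Lemma 1. Fast alternation of two drifts converges weak-∗ to a convex combination, which gives convexity. Averages then follow from the Hahn–Banach theorem.

(c) Average $u$ over the intervals of a fine time grid, and use (b) and Lemma 1.

(d) Let $s\to0$ in (a) to get $0\in\mathcal B$. The kernel $P_t^{b+v}$ is that of the moving drift $b(x+v\tau)$, followed by translation by $vt$. ∎

For a unit vector $e$, define
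$$\mathcal B_e=\{g\in L^\infty(\mathbb R):\ g(e\cdot x)\,e\in\mathcal B\}.$$
Under such a drift, the coordinates orthogonal to $e$ perform an independent Brownian motion. Convergence of these kernels is therefore a one-dimensional question, and Lemma 2 applies to $\mathcal B_e$.

### 2.3 Terminal fidelity

Let $\mathcal R(\mathcal G)$ be the weak closure of $\{K(0,\cdot):K\in\mathcal G\}$. It is invariant under $\mathcal G$.

**Lemma 3.** *If the terminal laws of protocols are weakly dense, then $U$ is universal. The same holds within the class of confining protocols.*

*Proof.* Choose $\tau$ so that $\|p^{\rm tar}*H_\tau-p^{\rm tar}\|_1$ and $\|\nabla U\|_\infty\sqrt\tau$ are both below $\eta/4$. Take terminal laws $\mu_n\Rightarrow p^{\rm tar}$. By Scheffé's lemma, $\mu_n*H_\tau\to p^{\rm tar}*H_\tau$ in $L^1$.

Append a piece of duration $\tau$ with $\beta=0$. Girsanov's theorem and Pinsker's inequality give
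$$\|\mu_nP_\tau^{-\nabla U}-\mu_n*H_\tau\|_1\le\|\nabla U\|_\infty\sqrt\tau .$$
For fixed $n$, replacing $\beta=0$ by a small $\beta>0$ changes the result arbitrarily little in $L^1$, again by Girsanov's theorem. ∎

## 3 Amplification by Sweeping

Let $\Phi:\mathbb R\to\mathbb R$ be bounded, Lipschitz and nonconstant, with $|\Phi'(x)|\le C/|x|$. Let $R$ be an exponential variable with mean $1/2$, and set
$$\Delta_\pm(x)=\Phi(x\pm R)-\Phi(x),\qquad q_\pm=\mathbb E\big[e^{2\Delta_\pm}-1-2\Delta_\pm\big],\qquad\kappa_\pm=\int_{\mathbb R}q_\pm . \tag{3.1}$$
The numbers $\kappa_\pm$ are positive because $\Phi$ is not constant. They are finite because $q_\pm\le C\,\mathbb E\Delta_\pm^2$ and $\int\Delta_\pm^2\,dx\le R^2\|\Phi'\|_2^2$.

We shrink $\Phi$ by a factor $s$ and sweep it across $[0,1]$ at speed $s$, resetting it after each pass. With $\{\cdot\}$ denoting the fractional part, the dynamics is
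$$dy_t=s\,\Phi'\big(s(y_t-\gamma^\pm_t)\big)dt+dW_t,\qquad\gamma_t^+=\{st\},\quad\gamma_t^-=1-\{st\}. \tag{3.2}$$

**Lemma 4 (sweep formula).** *Suppose that $s_n\to\infty$ and $\Phi(s_n\,\cdot)\to\Phi_0$ locally uniformly on $\mathbb R\setminus\{0\}$. Then the kernels of (3.2) with $s=s_n$ converge to $P_t^{v_\pm}$, where*
$$v_\pm(y)=\Phi_0(y)-\Phi_0(y-1)\pm\kappa_\pm\mathbf 1_{[0,1]}(y).$$

The first two terms are the time average of the force, and the last term is the drag. The proof is in Appendix A.

**Proposition 5.** *In any guidance semigroup, if $\mathcal B_e$ contains the derivative of a bounded, Lipschitz, nonconstant function $\Phi$, then $\mathcal B_e=L^\infty(\mathbb R)$.*

*Proof.* **Step 1: localization.** Put
$$\tilde\Phi(x)=\frac1\zeta\int_1^{1+\zeta}\Phi(\lambda x)\,d\lambda=\frac1{\zeta x}\int_x^{(1+\zeta)x}\Phi .$$
The first expression shows that $\tilde\Phi'\in\mathcal B_e$, by Lemma 2(a,b), and that $\tilde\Phi$ is nonconstant for small $\zeta$. The second shows that $|\tilde\Phi'(x)|\le C/|x|$. We may therefore assume this bound for $\Phi$ itself.

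**Step 2: a nonzero step.** By the Arzelà–Ascoli theorem, there are $s_n$ and $\Phi_0$ as in Lemma 4. The kernels of (3.2), acting along $e$, lie in $\mathcal G$ by Lemma 2(a,c). Lemma 4 applied to the sequence $\lambda s_n$ gives
$$\Phi_0(\lambda y)-\Phi_0(\lambda(y-1))\pm\kappa_\pm\mathbf 1_{[0,1]}(y)\in\mathcal B_e\qquad\text{for all }\lambda>0. \tag{3.3}$$

Average (3.3) over $\lambda\in[1,\Lambda]$ with the measure $d\lambda/(\lambda\log\Lambda)$. For fixed $y\ne0$, the averages of $\Phi_0(\lambda y)$ and $\Phi_0(\lambda\operatorname{sign}y)$ differ by $O(1/\log\Lambda)$. Along a subsequence $\Lambda\to\infty$, the averages of $\Phi_0(\pm\lambda)$ converge to numbers $c_\pm$. Hence
$$(c_+-c_-+\kappa_+)\mathbf 1_{[0,1]}\in\mathcal B_e,\qquad(c_+-c_--\kappa_-)\mathbf 1_{[0,1]}\in\mathcal B_e .$$
The two coefficients differ, so $h\mathbf 1_{[0,1]}\in\mathcal B_e$ for some $h\ne0$. After replacing $e$ by $-e$ and translating if necessary, we have $h>0$.

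**Step 3: amplification.** Apply Lemma 4 with the plus sign to the drift $(h/\zeta)\mathbf 1_{[0,\zeta]}\in\mathcal B_e$. Now $\Phi_0=h\mathbf 1_{(0,\infty)}$, so $(h+\kappa_+)\mathbf 1_{[0,1]}\in\mathcal B_e$. As $\zeta\to0$, we have $\Delta_+\to h\mathbf 1_{(-R,0)}$ almost everywhere. By dominated convergence, $\kappa_+\to\frac12(e^{2h}-1-2h)$. Thus
$$h\mathbf 1_{[0,1]}\in\mathcal B_e\quad\Longrightarrow\quad\tfrac12\big(e^{2h}-1\big)\mathbf 1_{[0,1]}\in\mathcal B_e . \tag{3.4}$$
Since $\frac12(e^{2h}-1)\ge h+h^2$, the iterates tend to infinity.

**Step 4: all drifts.** By Lemma 2(a,b,d), $\mathcal B_e$ contains every nonnegative multiple of the indicator of a bounded interval. Convexity gives all nonnegative step functions with compact support. Weak-∗ limits give all bounded nonnegative functions. Adding constants gives $L^\infty(\mathbb R)$. ∎

**Corollary 6.** *If $\mathcal B_e=L^\infty(\mathbb R)$, then $\mathcal R(\mathcal G)$ contains every finitely supported law on the line $\mathbb Re$.*

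*Proof.* Let the law be $\sum_i\pi_i\delta_{a_ie}$. We use the classical Föllmer drift (see [18]), which is the zero-potential PID drift for a Gaussian mixture:
$$u_t(z)=\partial_z\log\sum_i\pi_i\exp\big(Na_iz-N^2a_i^2t/2\big).$$
It is bounded. Acting along $e$, it carries $\delta_0$ to $\sum_i\pi_i\mathcal N(Na_ie,I)$ at time $1$. Its kernel is in $\mathcal G$ by Lemma 2(c). Apply $S_{1/N}$ and let $N\to\infty$. ∎

## 4 Case Studies

### 4.1 Case A: landscapes on the line

*Proof of Theorem A.* A constant landscape yields only Gaussians. If $U$ is not constant, Proposition 5 applies to $\mathcal G_U$ with $\Phi=-U$. Corollary 6 and Lemma 3 give universality, and Lemma 2(c) gives statement 1.

For statement 2, let $\mathcal P$ be the closure of the kernels of confining protocols. It contains $S_{m,s}$ for $s\le1$. It also contains $P_t^{-U'}$, as the limit $\beta\downarrow0$. Define
$$\mathcal G_+=\bigcap_{s\ge1}\ \overline{\bigcup_{s'\ge1}S_{s'}\,\mathcal P\,S_{1/s}} .$$
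This set is closed. It contains every $S_{m,\lambda}$, as one sees by taking $s'\ge\lambda s$.

It is also a semigroup. Given $K_1,K_2\in\mathcal G_+$ and $s\ge1$, first approximate $K_2$ by $S_{s'}P_2S_{1/s}$. Then approximate $K_1$ by $S_{s''}P_1S_{1/s'}$. The product of these approximations is $S_{s''}P_1P_2S_{1/s}$. So $\mathcal G_+$ is a guidance semigroup.

Take $\Phi=-U$, for which Step 1 is now unnecessary. Approximating $\gamma^\pm$ by step functions and using Lemma 1, we see that the kernel of (3.2) at scale $s'$ lies in $S_{s'}\mathcal PS_{1/s'}$. For $s'\ge s$, this set is contained in $S_{s'}\mathcal PS_{1/s}$. The limits in Lemma 4 therefore lie in $\mathcal G_+$, and (3.3) holds for $\mathcal G_+$.

The rest of the proof of Proposition 5 uses only (3.3). Hence $\mathcal R(\mathcal G_+)$ contains every law. Since $S_{s'}$ fixes the origin, the case $s=1$ of the definition shows that the terminal laws of confining protocols are weakly dense. Lemma 3 finishes the proof. ∎

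**Remark.** For unbounded $U$, being nonquadratic is not enough. Suppose that $-U'$ is convex and Lipschitz. For small time steps, the Euler approximation of $x_T$ is then a convex function of the Gaussian increments. By Prékopa's theorem, $x_T$ has a log-concave distribution function. This excludes well-separated bimodal targets.

### 4.2 Case B: almost periodic and ridge landscapes

*Proof of Theorem B.* If $U$ is separable, the projections of $x_T$ on $F$ and $F^\perp$ are independent for every protocol. So $U$ is not universal. From now on, assume that $U$ is not separable. After combining terms, no two $e_j$ are parallel.

**Extracting one-dimensional landscapes.** For a unit vector $e$, average $U$ over translations by $NZ$, where $Z$ is a standard Gaussian vector in $e^\perp$. Let $N\to\infty$.

- The average of $U_0$ converges uniformly to an almost periodic function of $e\cdot x$. This function keeps exactly those Fourier–Bohr coefficients of $U_0$ whose frequencies lie in $\mathbb Re$. The claim is clear for trigonometric polynomials and passes to uniform limits.
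- A ridge term with $e_j=\pm e$ is unchanged.
- The gradient of the average of any other ridge term is $O(1/N)$, because $\varphi_j$ is bounded.

The averaged gradients thus converge weak-∗ to $\nabla U_e$, where $U_e$ is a bounded Lipschitz function of $e\cdot x$. By Lemma 2, $-\nabla U_e\in\mathcal B$. Let $\mathcal E$ be the set of $e$ for which $U_e$ is nonconstant. Proposition 5 gives $\mathcal B_e=L^\infty(\mathbb R)$ for every $e\in\mathcal E$.

**The geometry of $\mathcal E$.** Suppose that $\mathcal E\subset F\cup F^\perp$ for some $F\ne\{0\},\mathbb R^d$. If $e_j\notin\mathcal E$, then $\varphi_j$ is almost periodic, and we absorb it into $U_0$. All remaining $e_j$ lie in $F\cup F^\perp$. So does every frequency $k\ne0$ of the new $U_0$, since otherwise $k/|k|$ would belong to $\mathcal E$.

For $a\in F$ and $a'\in F^\perp$, the almost periodic function
$$U_0(\cdot+a+a')-U_0(\cdot+a)-U_0(\cdot+a')+U_0$$
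then has no nonzero Fourier–Bohr coefficient, so it vanishes. This makes $U$ separable, a contradiction.

In particular, $\mathcal E$ is nonempty. Join two of its elements when they are not orthogonal. Taking $F$ to be the span of one connected component, we conclude that this graph is connected and that $\mathcal E$ spans $\mathbb R^d$. A similar connectivity condition on frequencies, due to Duca and Nersesyan, appears in [9, Prop. 3.1].

**Linear maps.** Let $e\in\mathcal E$, and let $g$ be bounded and Lipschitz. Run the drift $Ng(e\cdot x)e$ for time $t/N$ and let $N\to\infty$. This shows that $\mathcal G_U$ contains the deterministic flow of $g(e\cdot x)e$, in both time directions. By truncation, it also contains $\exp(tP_e)$ for all $t\in\mathbb R$, where $P_e=ee^\top$.

The invertible matrices that lie in $\mathcal G_U$ together with their inverses form a closed group. Its Lie algebra $\mathfrak g$ contains every $P_e$ with $e\in\mathcal E$. For unit vectors $e,f,k$ we have
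$$[P_e,P_f]=(e\cdot f)(ef^\top-fe^\top),$$
$$[P_e,\,ef^\top-fe^\top]=ef^\top+fe^\top-2(e\cdot f)P_e,$$
$$[ef^\top,fk^\top]=ek^\top-(e\cdot k)P_f .$$
The first two identities give $ef^\top\in\mathfrak g$ for adjacent $e,f\in\mathcal E$. The third extends this along paths to all pairs. Since $\mathcal E$ spans, $\mathfrak g=\mathfrak{gl}_d$. So $\mathcal G_U$ contains every matrix of positive determinant.

**Moving atoms.** Suppose $a\cdot v=1$. Since $d\ge2$, some matrix of positive determinant maps $e$ to $v$ and $e^\perp$ onto $a^\perp$. Conjugating by it shows that $\mathcal G_U$ contains the flow of $g(a\cdot x)v$.

Given distinct points $x_1,\dots,x_n$, choose $a\neq0$ so that the numbers $a\cdot x_i$ are distinct. Choose a basis $v_1,\dots,v_d$ with $a\cdot v_k=1$. Take $g$ equal to $1$ near $a\cdot x_i$ and to $0$ near the other values. Short flows of the fields $g(a\cdot x)v_k$ move $x_i$ to any nearby point, and they fix neighborhoods of the other points.

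The group generated by all these flows therefore has open orbits on $n$-tuples of distinct points. That space is connected for $d\ge2$, so the action is transitive. With Corollary 6, this shows that $\mathcal R(\mathcal G_U)$ contains every finitely supported law. Lemma 3 gives universality. ∎

### 4.3 Case C: weak localized defects

*Proof of Theorem C, part 1.* In this proof, constants may depend on $d$.

**The moving frame.** Let $\dot s=-\beta s$ and $\dot m=-\beta(m-\nu)$, with $m_0=0$. Put $y=(x-m)/s$ and change time to $\tau=\int_0^ts^{-2}$. Choose $s_0>0$ so that $t=T$ corresponds to $\tau=1$. Then, for a Brownian motion $\tilde W$,
$$dy=b_\tau(y)\,d\tau+d\tilde W,\qquad|b_\tau|\le\varepsilon s_\tau\mathbf 1_{B_\tau},\qquad\int_0^1s_\tau^2\,d\tau=T,$$
where $B_\tau$ is a ball of radius $1/s_\tau$. Define $a(\tau)=s_\tau\,\mathbb P(y_\tau\in B_\tau)$. This function is bounded, and $\mathbb E|b_\tau(y_\tau)|\le\varepsilon a(\tau)$.

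**A maximal inequality.** Duhamel's formula gives
$$\mathbb P(y_\tau\in B_\tau)=(H_\tau*\mathbf 1_{B_\tau})(0)+\int_0^\tau\mathbb E\big[b_r(y_r)\cdot(\nabla H_{\tau-r}*\mathbf 1_{B_\tau})(y_r)\big]dr .$$
Using both $\|\nabla H_u\|_1\le Cu^{-1/2}$ and $\|\nabla H_u\|_\infty\le Cu^{-(d+1)/2}$, we obtain
$$a(\tau)\le C\tau^{-1/2}+C\varepsilon\int_0^\tau\min\big\{s_\tau u^{-1/2},\,s_\tau^{1-d}u^{-(d+1)/2}\big\}\,a(\tau-u)\,du .$$
The kernel is decreasing in $u$. Its integral over $(0,1)$ is at most $4$ for $d\ge2$, and at most $2+2\log^+s_\tau$ for $d=1$.

Put $\bar T=\max(T,1)$. Let $\ell=1$ for $d\ge2$, and $\ell=1+\log\bar T$ for $d=1$. With $M$ the Hardy–Littlewood maximal operator,
$$a(\tau)\le C\tau^{-1/2}+C\varepsilon\ell\,Ma(\tau),$$
except possibly when $d=1$ and $s_\tau>\bar T^2$. On that exceptional set we use $a\le s$, which gives $\int a^{3/2}\le\bar T^{-1}\int s^2\le1$ there. Since $M$ is bounded on $L^{3/2}$,
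$$\|a\|_{3/2}\le C+C\varepsilon\ell\,\|a\|_{3/2}.$$

**Conclusion.** If $\varepsilon\ell$ is below a small constant, then $\|a\|_{3/2}\le C$. It follows that
$$x_T=m+\sigma(G+\xi),\qquad G\sim\mathcal N(0,I),\quad\mathbb E|\xi|\le C\varepsilon, \tag{4.1}$$
with deterministic $m$ and $\sigma>0$. For small $\varepsilon$, this covers every $T$ when $d\ge2$, and every $T\le e^{c/\varepsilon}$ when $d=1$.

If part 1 failed, laws of the form (4.1) with $\varepsilon\to0$ would converge to $p^{\rm tar}$. By the convergence of types theorem, $p^{\rm tar}$ would be an isotropic Gaussian. ∎

For part 2 we cannot simply iterate (3.4), because each use of it needs an infinite separation of scales. Appendix B replaces it by a construction with a fixed ratio between scales, and proves the following.

**Lemma 7 (a kick of unit strength).** *There are absolute constants $L,c,C>0$ with the following property. For $g$ and $\varepsilon$ as in Theorem C(2), there are a scale $1\le s\le\exp\big(C/(\varepsilon\int g)\big)$ and a smooth curve $\gamma$ such that, for*
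$$dy_t=\varepsilon s\,g\big(s(y_t-\gamma_t)\big)dt+dW_t,\qquad y_0=y,$$
*the displacement $A=y_L-y-W_L\ge0$ satisfies*
$$\mathbb E_yA^2\le Ce^{-2|y|},\qquad\int_{\mathbb R}\mathbb E_yA\,dy\ge c .$$

*Proof of Theorem C, part 2.* Let $\kappa_\varepsilon=L^{-1}\int\mathbb E_yA\,dy$. By Lemma 7, this number lies in a fixed compact interval $I\subset(0,\infty)$. Fix a smooth, compactly supported probability density $\rho$.

**A reference program.** Fix $\kappa\in I$. Apply Proposition 5 and Corollary 6 to the guidance semigroup generated by the kernels $P_t^{\kappa\rho}$. We obtain a finite program whose output law is as close as we wish to $p^{\rm tar}$ in the weak topology. It alternates maps $S_{m,\lambda}$ with *runs* of the diffusion $dz=\kappa\rho(z)dt+dW$. The program does not depend on $\varepsilon$ or $g$.

**Replacing runs by kicks.** Divide a run into intervals of length $L\sigma^2$. On interval $j$, use the kick of Lemma 7, rescaled diffusively by $\sigma$ and translated by $Z_j$. The $Z_j$ are independent with density $\rho$, and independent of $W$. The resulting process satisfies
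$$y_{j+1}-y_j=\Delta W_j+\sigma A_j .$$
Conditionally on the past, before $Z_j$ is drawn,
$$\mathbb E[\sigma A_j]=\sigma^2\!\int\mathbb E_xA\;\rho(y_j-\sigma x)\,dx=L\sigma^2\kappa_\varepsilon\rho(y_j)+O(\sigma^3),\qquad\mathbb E[(\sigma A_j)^2]=O(\sigma^3).$$
There are $O(\sigma^{-2})$ intervals. So the centered terms form a martingale with variance $O(\sigma)$.

Drive $z$ by the same Brownian motion. The discrete Gronwall inequality, applied to each run in turn, gives
$$\mathbb E|y_{\rm out}-z_{\rm out}|\le C'\big(\sqrt{\sigma_{\max}}+|\kappa_\varepsilon-\kappa|\big). \tag{4.2}$$
Here $\sigma_{\max}$ is the largest $\sigma$ used, and $C'$ depends only on the program. Some deterministic choice of the $Z_j$ satisfies the same bound. Fixing that choice does not change the law of $z_{\rm out}$.

**Realization by a protocol.** A rescaled kick is the diffusion in $U$, combined with translations and viewed at spatial scale $s/\sigma$. Its physical duration is $Ls^2$.

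Choose each run's $\sigma$ much smaller than that of the next run, and choose the last one small. Then every physical change of scale between runs, and at the end, is a contraction. No initial dilation is needed, because the initial state is deterministic. By Section 2.1 and Lemma 1, confining protocols approximate the whole procedure, with arbitrarily little extra time.

Finish with the smoothing step of Lemma 3. Its duration can be fixed in advance, since $|U'|\le1$. By (4.2), one program and one choice of the scales $\sigma$ achieve accuracy $\eta$ for all $\kappa_\varepsilon$ in a neighborhood of $\kappa$. Finitely many such neighborhoods cover $I$. The number of kicks is therefore bounded in terms of $p^{\rm tar}$ and $\eta$, and $T^*\le C(p^{\rm tar},\eta)\,s^2$. ∎

## 5 Discussion and Outlook

On the line, and in the nonseparable landscapes of Theorem B, all information about the target can be carried by the $d+1$ scalar functions $(\beta_t,\nu_t)$. The nonlinearity may be fixed and arbitrarily weak.

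Theorem C shows what is lost by giving up the score. GH–PID reaches its target in unit time. With a weak step in place of the score, every protocol needs exponential time to reach a non-Gaussian target accurately. Our protocols also use very large stiffnesses and displacements, and we make no claim about their path cost.

### Future Directions

**(1) General landscapes.** For $d\ge2$, weak oblique lattices are universal and weak isolated defects are not. We do not have a criterion that covers all bounded landscapes.

**(2) The price of a bump.** The bounds of Theorem C match for monotone steps. For a bump with equal values on its two sides, the drag in (3.1) is of order $\varepsilon^2$. This suggests $\log T^*\asymp\varepsilon^{-2}$, which we have not proved.

**(3) Confinement.** We do not know whether the decay assumption in Theorem A(2) can be removed.

## References

1. M. Chertkov, *Generative stochastic optimal transport: guided harmonic path-integral diffusion*, arXiv:2512.11859.
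2. H. Behjoo and M. Chertkov, *Harmonic path integral diffusion*, IEEE Access 13 (2025).
3. M. Chertkov, *Analytic bridge diffusions for controlled path generation*, arXiv:2605.02961.
4. M. Chertkov, *Mean-field path-integral diffusion: from samples to interacting agents*, arXiv:2605.00007.
5. R. Brockett, *Notes on the control of the Liouville equation*, in Lecture Notes in Mathematics 2048, Springer, 2012.
6. K. Elamvazhuthi, H. Kuiper, M. Kawski and S. Berman, *Bilinear controllability of a class of advection-diffusion-reaction systems*, arXiv:1711.01696.
7. M. Duprez and P. Lissy, *Bilinear local controllability to the trajectories of the Fokker–Planck equation with a localized control*, arXiv:1909.02831.
8. F. Alabau-Boussouira, P. Cannarsa and C. Urbani, *Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker–Planck equation*, arXiv:2303.04465.
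9. A. Duca, E. Pozzoli and C. Urbani, *On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories*, arXiv:2407.10521.
10. A. Agrachev and A. Sarychev, *Navier–Stokes equations: controllability by means of low modes forcing*, J. Math. Fluid Mech. 7 (2005).
11. S. Lloyd and S. Braunstein, *Quantum computation over continuous variables*, Phys. Rev. Lett. 82 (1999).
12. J. Cheng, Q. Li, T. Lin and Z. Shen, *Interpolation, approximation, and controllability of deep neural networks*, SIAM J. Control Optim. 63 (2025).
13. Y. Cai and Y. Duan, *Achieving universal approximation and universal interpolation via nonlinearity of control families*, arXiv:2510.03676.
14. K. Jansons and G. Lythe, *Stochastic Stokes drift*, Phys. Rev. Lett. 81 (1998).
15. A. Zvonkin, *A transformation of the phase space of a diffusion process that removes the drift*, Math. USSR Sbornik 22 (1974).
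16. H. Owhadi, *Anomalous slow diffusion from perpetual homogenization*, arXiv:math/0105165.
17. D. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes*, Springer, 1979.
18. B. Tzen and M. Raginsky, *Theoretical guarantees for sampling and inference in generative models with latent diffusions*, COLT 2019.
19. N. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

## Appendix A. The Sweep Formula

We prove Lemma 4. Fix a sign and put
$$w=\mathbb Ee^{2\Delta_\pm}-1,\qquad\chi(x)=\pm\,\mathbb E\,\Phi(x\pm R)+\int_{-\infty}^xq_\pm .$$
Both functions are bounded. The function $w$ is Lipschitz and tends to $0$ at infinity. Write the expectations as integrals over $z=x\pm R$ and differentiate. This gives
$$\chi'=w,\qquad\tfrac12w'+(\Phi'\mp1)\,w+\Phi'=0\quad\text{a.e.} \tag{A.1}$$

**Removing the drift.** Let $z_t=s(y_t-\gamma_t^\pm)$. During a sweep, $\dot\gamma^\pm=\pm s$. Itô's formula and (A.1) give
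$$d\big[y_t+s^{-1}\chi(z_t)\big]=dM_t,\qquad M_t=\int_0^t\big(1+w(z_u)\big)dW_u . \tag{A.2}$$
Sum this identity over the sweeps, and combine the two boundary terms at each reset time $j/s$. Since $\chi$ is bounded,
$$y_t=y_0+\int_0^tv^s\big(y_{\lfloor su\rfloor/s}\big)du+M_t+O(1/s), \tag{A.3}$$
where
$$v^s(y)=\pm\big[\chi(sy)-\chi(s(y-1))\big].$$
The functions $v^{s_n}$ are uniformly bounded. They converge to $v_\pm$ locally uniformly on $\mathbb R\setminus\{0,1\}$.

**The noise is unchanged in the limit.** Consider a sweep that starts at time $t_j$. By (A.2),
$$z_t+\chi(z_t)=z_{t_j}+\chi(z_{t_j})\mp s^2(t-t_j)+s(M_t-M_{t_j}).$$
For fixed $K$, the times in this sweep at which $|z_t|\le K$ therefore lie in an interval of length
$$2s^{-2}\big(K+\|\chi\|_\infty+s\sup|M_t-M_{t_j}|\big).$$
By Doob's inequality, the mean of this length is $O(s^{-3/2})$, whereas the sweep lasts $1/s$. Since $w$ is bounded and vanishes at infinity, $\mathbb E\int_0^tw(z_u)^2du\to0$. Hence $M-W\to0$ in probability, uniformly on $[0,t]$.

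**Passage to the limit.** Let the starting points converge. By (A.3), the pairs $(y,W)$ are tight. In any limit, $W$ is a Brownian motion for the joint filtration and $y-W$ is Lipschitz. By the occupation formula, $y$ then spends zero time in $\{0,1\}$.

Dominated convergence in (A.3), on a Skorokhod representation, shows that $dy=v_\pm(y)dt+dW$. The drift is bounded, so the solution is unique in law. ∎

## Appendix B. A Multiscale Protocol with a Fixed Scale Ratio

We prove Lemma 7. All constants here are absolute, and $H'_u=\partial_xH_u$. A bar denotes the time average over one period. Time is reversed until Section B.3.

### B.1 The shaking profile

Let $\omega(t)=\delta(\sin2\pi t+\sin4\pi t)$, and define
$$\Omega(t)=\int_0^\infty H_u'\big(\omega(t)-\omega(t-u)\big)\,du .$$
The integrand is $O(\min\{u^{-1/2},u^{-3/2}\})$, so $\Omega$ is continuous and periodic. We claim that $\bar\Omega>0$ for small $\delta>0$.

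Write $\omega(t)-\omega(t-u)=\delta D$. Then $|D|\le C\min(u,1)$, and
$$\sqrt{2\pi}\,H_u'(\delta D)=-\delta Du^{-3/2}+\tfrac12\delta^3D^3u^{-5/2}+O\big(\delta^5|D|^5u^{-7/2}\big).$$
With $\vartheta=2\pi t-\pi u$, we have $D=2\sin(\pi u)\cos\vartheta+2\sin(2\pi u)\cos2\vartheta$. Hence
$$\bar D=0,\qquad\overline{D^3}=6\sin^2(\pi u)\sin(2\pi u)=\frac3\pi\frac{d}{du}\sin^4(\pi u).$$
Integration by parts gives $\int_0^\infty u^{-5/2}\,\overline{D^3}\,du>0$, which proves the claim.

Fix such a $\delta\le1/4$. Then fix $\varrho>0$ and a smooth $1$-periodic function $\psi$ with
$$\psi\le\Omega-\varrho,\qquad\bar\psi>0 .$$

### B.2 Adding one scale

Consider a drift $b(t,x)=\varepsilon s\,g(s(x-\gamma(t)))$ supported in $|x|\le1$, together with a weight $\theta(t)>0$. Assume that $\gamma$ and $\theta$ are smooth and $1$-periodic. Put
$$F=\theta b,\qquad a(t)=\int F(t,x)\,dx,\qquad h=\bar a,$$
$$w(t,x)=1+\int_0^\infty\!\!\int H_u'(x-z)\,F(t-u,z)\,dz\,du .$$
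For fixed $x$, the function $u\mapsto H'_u(x)$ has constant sign and integral $-\operatorname{sign}x$. So the integral defining $w$ converges absolutely, and $w$ is bounded.

We call $(b,\theta)$ a *certificate of strength $h$* if:

- (i) $\theta(t)\le w(t,x)$ whenever $b(t,x)>0$;
- (ii) $\int_Ja\le4h|J|^{3/4}$ for every interval $J$ with $|J|\le1$.

The pair $b=\varepsilon g$, $\theta=\frac12$ is a certificate of strength $h=\frac\varepsilon2\int g$, because in this case $w\ge1-h\ge\frac12$.

**Claim.** *There are absolute constants $h_0\in(0,\frac12]$ and $r\in(0,\frac12]$ such that every certificate of strength $h\le h_0$ and scale $s$ yields a certificate of scale $s/r$ and strength*
$$\tilde h\in\big[h+\tfrac12\bar\psi h^2,\ \tfrac54h\big].$$

*Proof.* Let $1/r$ be an integer, and require $h_0\|\psi\|_\infty\le\frac14$. Rescale the certificate by setting
$$b_r(t,x)=r^{-1}b(t/r^2,x/r),\qquad\theta_r(t)=\theta(t/r^2),\qquad F_r=\theta_rb_r .$$
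The associated functions are $a_r(t)=a(t/r^2)$ and $w_r(t,x)=w(t/r^2,x/r)$. With $\phi=1+h\psi$, define
$$\tilde b(t,x)=b_r\big(t,x-\omega(t)\big),\qquad\tilde\theta=\phi\,\theta_r .$$
These are $1$-periodic, and $\tilde b$ is supported in $|x|\le1$.

**Strength.** We have $\tilde a=\phi a_r$. The function $a_r$ is nonnegative, with period $r^2$ and mean $h$. So $\tilde h=h+h^2(\bar\psi+O(r^2))$, and $\tilde h\le h\|\phi\|_\infty$. For small $r$, this lies in the stated range.

**Condition (ii).** If $|J|\le r^2$, scaling gives $\int_Ja_r\le4r^{1/2}h|J|^{3/4}$. If $r^2\le|J|\le1$, periodicity gives $\int_Ja_r\le2h|J|$. In both cases,
$$\int_Ja_r\le3h|J|^{3/4}. \tag{B.1}$$
Since $\phi\le\frac54$ and $\tilde h\ge h$, condition (ii) follows.

**Condition (i).** For $|x|\le r$,
$$\tilde w\big(t,\omega(t)+x\big)=1+\phi(t)\big(w_r(t,x)-1\big)+Q,$$
where
$$Q=\int_0^\infty\!\!\int k(u,x-z)\,F_r(t-u,z)\,dz\,du,$$
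$$k(u,\xi)=\phi(t-u)\,H_u'\big(\xi+\omega(t)-\omega(t-u)\big)-\phi(t)\,H_u'(\xi).$$
We use the bounds $|H_u'|\le C/u$, $|H_u''|\le Cu^{-3/2}$ and $|H_u'(\xi)|\le C|\xi|u^{-3/2}$. For $|\xi|\le1$ they give
$$|k(u,\xi)|\le C\min\{u^{-1/2},u^{-3/2}\}.$$

Let $0<\zeta<1$. By (B.1) and a dyadic decomposition, the range $u\le\zeta$ contributes at most $Ch\zeta^{1/4}$ to $|Q|$. The range $u\ge1/\zeta$ contributes at most $Ch\zeta^{1/2}$.

On $[\zeta,1/\zeta]$, the function $k$ is bounded and Lipschitz in $(u,\xi)$, with constant $C_\zeta$. On this range, replace $x-z$ by $0$, and then replace $a_r$ by its mean $h$. The error is at most $C_\zeta hr$. Finally, $\int_0^\infty k(u,0)\,du=\Omega(t)+O(h)$. Altogether,
$$Q\ge h\big(\Omega(t)-C\zeta^{1/4}-C_\zeta r-Ch\big).$$

Choose first $\zeta$, and then $r$ and $h_0$, so that the three errors sum to at most $\varrho$. Then $Q\ge h\psi(t)=\phi(t)-1$, and so
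$$\tilde w\big(t,\omega(t)+x\big)\ge\phi(t)\,w_r(t,x).$$
Wherever $b_r(t,x)>0$, we have $|x|\le r$ and $w_r\ge\theta_r$. This proves (i). ∎

Each application of the Claim decreases $1/h$ by at least $\bar\psi/4$. After $n\le C/(\varepsilon\int g)$ applications, we obtain a certificate with $h_0\le h\le1$. Its scale is $s=r^{-n}$, and its curve is the Weierstrass sum
$$\gamma(t)=\sum_{k=0}^{n-1}r^k\,\omega(r^{-2k}t).$$

### B.3 From a certificate to a kick

For this last certificate, define
$$\Psi(t,x)=x-\int|x-z|\,\bar F(z)\,dz+\lim_{N\to\infty}\int_0^N\Big(H_u*(F-\bar F)(t-u,\cdot)\Big)(x)\,du,$$
where $N$ runs over the integers. By (ii), the range $u\le1$ contributes $O(h)$. The range $[j,j+1]$ contributes $O(hj^{-3/2})$, because $F-\bar F$ has zero time average and $|\partial_uH_u|\le Cu^{-3/2}$. So the limit exists, and
$$\big|\Psi(t,x)-x+h|x|\big|\le C_0h,\qquad\partial_t\Psi=\tfrac12\partial_x^2\Psi+F,\qquad\partial_x\Psi=w . \tag{B.2}$$

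Let $dy_t=b(-t,y_t)\,dt+dW_t$ with $y_0=y$. This has the form required in Lemma 7. Since $F$ is bounded, $\Psi\in W^{1,2}_{p,\rm loc}$ for every finite $p$. Itô's formula holds for such functions along a nondegenerate diffusion with bounded coefficients [19, §2.10].

The drift of $\Psi(-t,y_t)$ is $bw-F=b(w-\theta)$, which is nonnegative by (i). As $w$ is bounded, $\Psi(-t,y_t)$ is a submartingale. Writing $y_L=y+W_L+A$ and using (B.2), we get
$$\mathbb EA\ge h\big(\mathbb E|y_L|-|y|-2C_0\big)\ge h\big(\mathbb E|W_L|-\mathbb EA-2|y|-2C_0\big).$$
Fix $L$ with $\mathbb E|W_L|\ge2C_0+3$. Then $\mathbb E_yA\ge h/(1+h)\ge h_0/2$ for $|y|\le1$. Since $A\ge0$, this gives the lower bound in Lemma 7.

For the upper bound, let $W^*=\sup_{t\le L}|W_t|$. The drift acts only between the first and last visits to $[-1,1]$, so $A\le2+2W^*$. Moreover, $A=0$ unless $W^*\ge|y|-1$. The Gaussian tail of $W^*$ gives $\mathbb E_yA^2\le Ce^{-2|y|}$. This proves Lemma 7. ∎
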